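# BCARET Model-Checking of Pushdown Systems Is Undecidable with Three Copies of Any Non-Regular Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pushdown systems (PDSs) describe sequential programs together with their stack. Nguyen and Touili introduced the branching temporal logic of calls and returns, BCARET, and studied its model-checking problem for PDSs with regular valuations. We ask how far regularity can be relaxed. Fix a language $L$, and let $k$ atomic propositions test whether $k$ projections of the stack belong to $L$.

We show that for $k=3$ the problem is undecidable for **every** non-regular $L$, already for one fixed CTL formula. The same holds for $k=2$ whenever $L$ has pairwise distinct residuals along a sequence of words $w,wv,wv^2,\dots$. This covers all non-regular commutative languages and all non-regular deterministic context-free languages. In contrast, the problem is decidable for $k=1$ when the reversal of $L$ is deterministic context-free. For unary $L$ we obtain a complete classification.

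## 1 Introduction

Pushdown systems are a standard model of recursive programs, and many properties of such programs concern the contents of the stack. These properties are usually stated with *regular valuations*, where each atomic proposition denotes a regular set of configurations. Model-checking with regular valuations is decidable for linear-time and branching-time logics [3, 8, 16]. Nguyen and Touili [14] considered them for BCARET, an extension of CTL that matches calls with returns. Their motivation is binary code, whose stack interleaves return addresses with explicitly pushed data.

It is natural to ask whether some larger class of valuations can be handled. For suitably chosen languages, undecidability is easy: two deterministic context-free valuations can encode Post's correspondence problem. Similarly, CTL on PDSs becomes undecidable when paths are constrained by a particular visibly pushdown language [1]. Such arguments choose the languages to fit the reduction. They do not exclude a mild extension, for instance by a single non-periodic predicate on the number of return addresses and on the number of data symbols.

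In this work, the language is therefore arbitrary. We fix $L$ and consider the problem $\mathrm{MC}_k(L)$, in which $k$ propositions test whether $k$ projections of the stack, called *tracks*, belong to $L$. We prove the following.

- **Three tracks.** $\mathrm{MC}_3(L)$ is decidable if and only if $L$ is regular (Theorem 1). Hence no class of valuations that is effectively closed under inverse morphisms can go beyond the regular languages and keep model-checking decidable.
- **Two tracks.** $\mathrm{MC}_2(L)$ is undecidable if, for some words $w,v$, the residuals of $L$ by the words $wv^n$ are pairwise distinct (Theorem 2). Every non-regular language that is commutative, deterministic context-free, or the reversal of a deterministic context-free language has this property.
- **One track.** $\mathrm{MC}_1(L)$ is decidable if the reversal of $L$ is deterministic context-free. For a unary $L$ with set of lengths $S$, it is decidable exactly when the monadic second-order (MSO) theory of $(\mathbb N,<,S)$ is decidable (Theorem 3).

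Each of the two lower bounds uses a fixed CTL formula that does not depend on $L$. Theorem 3 is an application of known results on MSO, and it shows that the number two in Theorem 2 is optimal. We leave $\mathrm{MC}_2(L)$ open for the non-regular languages outside Theorem 2.

The closest earlier result is due to Zetzsche, Kuske and Lohrey [18]. They show that a class closed under Boolean operations and rational transductions contains the arithmetical hierarchy as soon as it contains a non-regular language. Bojańczyk et al. [2] prove an analogue for infinite words. We take from [18] the idea of counting with Myhill–Nerode classes. That proof uses transductions to compare unboundedly many words written side by side. A PDS changes only the top of its stack, so we can compare only two or three words, and only by extending them. We obtain numbers as *distances* between classes instead, and we compare distances by a race. With two tracks, no word is left to mark the finish line. We construct one from the lexicographic order on the suffixes of an infinite word.

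We also use two classical devices. One is the depth-first traversal of a proof tree under a CTL formula [17, 4]. The other is the encoding of counters as prime exponents [12].

Section 2 recalls PDSs and BCARET, and Section 3 defines tracks. Section 4 gives the reduction shared by the two lower bounds. Sections 5, 6 and 7 treat three tracks, two tracks and one track. Section 8 concludes.

## 2 Pushdown Systems and BCARET

**Definition 1 ([14]).** A *labelled pushdown system* is a tuple $\mathcal P=(P,\Gamma,\Delta)$ of finite sets of control locations, stack symbols and rules. Each rule has one of the forms
$$\langle p,\gamma\rangle\xrightarrow{call}\langle q,\gamma_1\gamma_2\rangle,\qquad \langle p,\gamma\rangle\xrightarrow{ret}\langle q,\epsilon\rangle,\qquad \langle p,\gamma\rangle\xrightarrow{int}\langle q,\omega\rangle\quad(\omega\in\Gamma^*).$$

A configuration is a pair $\langle p,\omega\rangle\in P\times\Gamma^*$, with the top of the stack on the left. We omit the bottom symbol. A rule rewrites the control location and the top symbol, and a *run* is an infinite sequence of such steps.

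On a run, the *global successor* of a configuration is the next configuration. The *abstract successor* is the next configuration after an $int$ step, and it is undefined after a $ret$ step. After a call it is the return-point, if there is one. We take this to be the first later configuration in which the pushed return address $\gamma_2$ is on top of the stack.

BCARET has the Boolean connectives and the operators $EX^b$, $AX^b$, $E[\cdot\,U^b\cdot]$, $A[\cdot\,U^b\cdot]$, $E[\cdot\,R^b\cdot]$ and $A[\cdot\,R^b\cdot]$. They have their CTL meaning along global successors when $b=g$, and along abstract successors when $b=a$. CTL is the fragment with $b=g$. We use negation freely in CTL formulas, since it can be pushed to the atoms. Our lower bounds use only CTL, so they do not depend on how calls and returns are matched.

## 3 Valuations with Tracks

A proposition is *standard* if its truth depends only on the control location. Fix a finite alphabet $\Sigma$ and a language $L\subseteq\Sigma^*$.

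**Definition 2.** A *track* is a morphism $h:\Gamma^*\to\Sigma^*$ that maps each stack symbol to a letter or to $\epsilon$. A *$k$-track valuation* is given by tracks $h_1,\dots,h_k$. It interprets propositions $e_1,\dots,e_k$ by
$$\lambda(e_i)=\{\langle p,\omega\rangle \mid h_i(\omega)\in L\},$$
and all other propositions are standard. The problem $\mathrm{MC}_k(L)$ asks, given a PDS, a $k$-track valuation, a configuration $c$ and a BCARET formula $\varphi$, whether $c\models_\lambda\varphi$.

The language $L$ is not part of the input. If $L$ is regular, these are regular valuations, and $\mathrm{MC}_k(L)$ is decidable for every $k$ ([14]; see also Section 7).

**Application.** The stack of a binary program has two obvious tracks: its return addresses and its explicitly pushed data. For $S\subseteq\mathbb N$, let $L_S=\{\sigma^n\mid n\in S\}$. Applying $L_S$ to these tracks gives the propositions "the call depth is in $S$" and "the number of data symbols is in $S$". Corollary 3 determines when they can be used.

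## 4 From Two-Counter Machines to BCARET Model-Checking

### 4.1 Track programs

We first introduce a notation for defining sets of tuples $u=(u_1,\dots,u_k)\in(\Sigma^*)^k$. A *move* is a tuple $m\in(\Sigma^*)^k$. It acts by $mu=(m_1u_1,\dots,m_ku_k)$.

**Definition 3.** A *track program* has finitely many predicates, each with a *level* in $\mathbb N$. The predicates of level 0 are $e_1,\dots,e_k$, where $e_i(u)$ means $u_i\in L$. The other predicates are defined by finitely many rules
$$X(u)\leftarrow \ell_1,\dots,\ell_n\qquad(n\ge0).$$
Each literal $\ell_t$ has the form $Y(mu)$ or $\neg Y(mu)$, where $m$ is a move. The level of $Y$ is at most that of $X$, and it is strictly smaller in a negated literal.

The levels are interpreted in increasing order, each by the least sets closed under its rules. Thus $X(u)$ holds if and only if it has a finite derivation tree in which all literals of lower level are true.

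Consider a rule whose head has level $j$. A *test* is a literal $Y(u)$ or $\neg Y(u)$ with $Y$ of level $j-1$. A *step* is a literal $Y(mu)$ where $Y$ has level $j$ and $m$ consists of one letter on one track.

**Lemma 1.** Every track program can be effectively transformed into one whose literals are all tests or steps. The original predicates keep their levels and their meanings.

*Proof.* Call a literal *idle* if it has the level of the head and the empty move. View rule bodies as sets. Saturate the program under the operation that replaces an idle literal $Y(u)$ by the body of a rule for $Y$. This terminates, since no new literals arise. Then delete the rules that contain idle literals. As derivations are finite, the same facts remain derivable.

Next, replace each lower-level literal $\pm Y(mu)$ with non-empty $m$ by $Y'(mu)$, where $Y'$ has the level of the head and the rule $Y'(u)\leftarrow\pm Y(u)$. Split longer moves into single letters using auxiliary predicates. Finally, pass each test that skips levels through copies $Y''(u)\leftarrow Y(u)$ at the intermediate levels. ∎

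### 4.2 From track programs to model-checking of PDSs

Fix a program as in Lemma 1, and write $|r|$ for the number of literals of a rule $r$. We construct a PDS whose control locations also have levels.

- The locations of level 0 are $[e_i,0]$ for $1\le i\le k$.
- The locations of level $j\ge1$ are $back_j$, $done_j$, $[X,\kappa]$ and $[r,n,\kappa]$. Here $X$ and the head of $r$ have level $j$, $0\le n\le|r|$, and $0\le\kappa\le k$.
- The stack symbols are $\square$ and the triples $(r,n,\kappa)$ such that the $n$-th literal of $r$ is a step.

If that step puts the letter $\sigma$ on track $i$, then $h_i$ maps $(r,n,\kappa)$ to $\sigma$. All other values of the tracks are $\epsilon$. We write $h(\omega)=(h_1(\omega),\dots,h_k(\omega))$.

The PDS has the following rules, where $r$ has head $X$ of level $j$. They are labelled $int$ unless stated otherwise.

- **(α1)** $\langle[X,\kappa],\square\rangle\to\langle[r,0,\kappa],\square\rangle$.
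- **(α2)** If the $n$-th literal of $r$ is a test of $Y$, then $\langle[r,n-1,\kappa],\square\rangle\to\langle[r,n,\kappa],\square\rangle$ and $\langle[r,n-1,\kappa],\square\rangle\to\langle[Y,0],\square\rangle$.
- **(α3)** If it is a step to $Y$ on track $i$, then $\langle[r,n-1,\kappa],\square\rangle\to\langle[Y,i],\square\,(r,n,\kappa)\rangle$. This rule is a $call$ if $i=1$.
- **(α4)** For $\kappa\ge1$, $\langle[r,|r|,\kappa],\square\rangle\to\langle back_j,\epsilon\rangle$. This rule is a $ret$ if $\kappa=1$.
- **(α5)** $\langle back_j,(r,n,\kappa)\rangle\to\langle[r,n,\kappa],\square\rangle$.
- **(α6)** $\langle[r,|r|,0],\square\rangle\to\langle done_j,\square\rangle$.
- **(α7)** $\langle p,\gamma\rangle\to\langle p,\gamma\rangle$ for all $p$ and $\gamma$.

Intuitively, the PDS guesses a derivation and traverses it depth first. In $[r,n,\kappa]$, the first $n$ literals of $r$ have been treated. The index $\kappa$ is the track of the step that led to the current node, and it is 0 at the root. Rule (α7) extends finite computations to runs.

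We use the following standard propositions:

- $lev_j$ holds at the locations of level $j$;
- $done_j$ holds at the location of that name;
- $t_i$ holds at $[e_i,0]$;
- $pos$ (resp. $neg$) holds at $[r,n-1,\kappa]$ when the $n$-th literal of $r$ is a positive (resp. negative) test.

Define
$$\Phi_0=\bigvee_{i\le k}(t_i\wedge e_i),$$
$$\Phi_j=E\Big[\big(lev_j\wedge(pos\Rightarrow EX^g\Phi_{j-1})\wedge(neg\Rightarrow\neg EX^g\Phi_{j-1})\big)\;U^g\;done_j\Big].$$
These CTL formulas depend only on $j$ and $k$.

**Lemma 2.** Let $X$ have level $j$, and let $\omega\in\Gamma^*$. Then $\langle[X,0],\square\omega\rangle\models\Phi_j$ if and only if $X(h(\omega))$ holds.

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

Let $j\ge1$. Consider the paths from $\langle[X,0],\square\omega\rangle$ to $done_j$ that stay at level $j$. Up to self-loops, they are exactly the left-to-right traversals of finite trees of rule instances with root $X(h(\omega))$. Indeed, (α1) selects a rule, (α3) enters a child, and (α4) and (α5) resume its parent. Only the root has $\kappa=0$, so only the root can use (α6), and $\omega$ is never popped. At each location $[r,n,\kappa]$ on such a path, the image of the stack under $h$ is the argument $u$ of the current rule instance.

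The formula $\Phi_{j-1}$ is false at locations of level $j$. So at a test of $Y$, the formula $EX^g\Phi_{j-1}$ holds exactly when $\Phi_{j-1}$ holds at the successor with location $[Y,0]$. By induction, this means $Y(u)$. Hence a traversal satisfies the left side of the until throughout if and only if all its tests are true, that is, if and only if the tree is a derivation. ∎

*Remark 1.* In this PDS, track 1 consists of the return addresses, and the other tracks consist of explicitly pushed data. Every procedure removes its data before it returns.

### 4.3 From two-counter machines to track programs

The next definition isolates what we need from $L$: two distances that can be decreased independently of each other. From now on, $\{i,j\}=\{1,2\}$.

**Definition 4.** A *ruler* consists of finite non-empty sets of moves $M_1,M_2$, sets $B,Z_1,Z_2\subseteq(\Sigma^*)^k$, and functions $d_1,d_2:B\to\mathbb N\cup\{\infty\}$ with the following properties.

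- **(R1)** For $u\in B$, $d_i(u)=0$ if and only if $u\in Z_i$.
- **(R2)** If $u\in B$ and $d_i(u)>0$, then $mu\in B$ and $d_j(mu)=d_j(u)$ for all $m\in M_i$, and $d_i(u)=1+\min_{m\in M_i}d_i(mu)$.
- **(R3)** For every $N\ge1$, some $u\in B$ has $d_1(u)=d_2(u)=N$.

The ruler has *level $l$* if, in some track program, $B$ is a predicate of level at most $l$, and each $Z_i$ is a predicate of level less than $l$ or the complement of one.

Fix a ruler of level $l$. All new predicates in this subsection have level $l$.

**Comparing distances.** Let $a,b\ge1$ and $c$ be integers. For each integer $t$ with $\min(c,-a)\le t\le\max(c,b-1)$, introduce a predicate $C_t$ with the following rules.

- **(β1)** If $t\ge0$: $\;C_t(u)\leftarrow Z_i(u)$.
- **(β2)** If $t\ge0$ and $m\in M_i$: $\;C_t(u)\leftarrow\neg Z_i(u),\,C_{t-a}(mu)$.
- **(β3)** If $t<0$: $\;C_t(u)\leftarrow\neg Z_j(u),\,\bigwedge_{m\in M_j}C_{t+b}(mu)$.

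The indices stay in the stated range. Intuitively, we race towards $Z_i$ while an opponent races towards $Z_j$. The credit $t$ decides whose turn it is.

**Lemma 3.** For $u\in B$, $C_t(u)$ holds if and only if $d_i(u)<\infty$ and $a\,d_i(u)\le b\,d_j(u)+t$.

*Proof.* From left to right, we use induction on derivations. Rule (β1) is clear. For (β2), we have $d_i(u)\le1+d_i(mu)$, and $d_j$ is unchanged. For (β3), use a premise with $d_j(mu)=d_j(u)-1$, where $\infty-1=\infty$. Here $d_i$ is unchanged.

From right to left, we use lexicographic induction on $(d_i(u),\max(0,-t))$. If $t\ge0$, apply (β1), or apply (β2) with a move that decreases $d_i$. If $t<0$, the inequality forces $d_j(u)>0$. Every $m\in M_j$ preserves $d_i$ and satisfies $d_j(mu)\ge d_j(u)-1$. So all premises of (β3) hold by induction. ∎

Two applications of Lemma 3 give a predicate $[a\,d_i=b\,d_j+c]$. On $B$, it says that both distances are finite and satisfy this equation.

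For a conjunction $\Theta$ of predicates, let $\Diamond_j\Theta$ be a new predicate $Y$ with the rules
$$Y(u)\leftarrow\Theta(u),\qquad Y(u)\leftarrow\neg Z_j(u),\,Y(mu)\quad(m\in M_j).$$
It searches for a tuple that satisfies $\Theta$. By (R2), a search from $u\in B$ stays in $B$ and preserves $d_i$. If $d_j(u)$ is finite, the search can reach every value of $d_j$ between 0 and $d_j(u)$.

**Simulating counters.** Let $\mathcal M$ be a deterministic two-counter machine with initial state $q_0$. It is undecidable whether $\mathcal M$ halts from zero counters [12]. We name its counters 2 and 3. A positive integer $n$ *encodes* the counter values given by the exponents of 2 and 3 in $n$.

For each state $q$ and each $i$, introduce a predicate $X_{q,i}$. In the following rules we omit the argument $u$, and $\pi\in\{2,3\}$.

- **(β4)** If $q$ increments counter $\pi$ and goes to $q'$:
$$X_{q,i}\leftarrow\Diamond_j\big([\pi d_i=5d_j]\wedge X_{q',j}\big).$$
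- **(β5)** If $q$ decrements counter $\pi$ and goes to $q'$ when it is positive, and goes to $q''$ when it is zero:
$$X_{q,i}\leftarrow\Diamond_j\big([d_i=\pi d_j]\wedge X_{q',j}\big),$$
$$X_{q,i}\leftarrow\Diamond_j[d_i=\pi d_j+c],\;X_{q'',i}\qquad(0<c<\pi).$$
- **(β6)** If $q$ is the halting state, then $X_{q,i}$ has a rule with an empty body.
- **(β7)** $Go\leftarrow B,\;\Diamond_2[d_1=6d_2+1],\;X_{q_0,1}$. Moreover, $Go(u)\leftarrow Go(mu)$ for every one-letter move $m$.

In $X_{q,i}$, the distance $d_i$ encodes the counters and $d_j$ is free to receive the next value. The factor 5 in (β4) makes even an increment decrease the encoding number.

**Proposition 1.** If $L$ has a ruler of level $l$ on $k$ tracks, then $\mathrm{MC}_k(L)$ is undecidable for the fixed formula $\Phi_l$.

*Proof.* The program above is computable from $\mathcal M$, because the part that defines the ruler is fixed. By Lemmas 1 and 2, it suffices to show that $Go(\epsilon,\dots,\epsilon)$ holds if and only if $\mathcal M$ halts.

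Suppose that $u\in B$, that $n=d_i(u)$ is a positive integer, and that $X_{q,i}(u)$ holds. We claim that $\mathcal M$ halts from state $q$ with the counters encoded by $n$. This follows by induction on the derivation:

- rule (β4) passes to the positive integer $\pi n/5$;
- the first rule of (β5) passes to the positive integer $n/\pi$;
- the second rule of (β5) keeps $n$ and certifies that $\pi\nmid n$.

Each case is the correct step of $\mathcal M$. Rule (β7) starts with $n\equiv1\pmod 6$, which encodes zero counters. So $Go(\epsilon,\dots,\epsilon)$ implies that $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts within $s$ steps. By (R3), some $u\in B$ has $d_1(u)=d_2(u)=25^s$. Since $25^s\equiv1\pmod6$, the tuple $u$ satisfies $\Diamond_2[d_1=6d_2+1]$.

We follow the computation of $\mathcal M$ and maintain $d_i\le d_j<\infty$, where $d_i=n$ is the current encoding. There are at most $s$ increments, so the division by 5 in (β4) is always exact. Each value of $d_j$ required by (β4) or (β5) is therefore an integer between 0 and $n$, and the search can reach it. When the two distances exchange roles, the new encoding is at most the old one, so the invariant is preserved. Thus $X_{q_0,1}(u)$ holds, and (β7) gives $Go(\epsilon,\dots,\epsilon)$. ∎

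## 5 BCARET Model-Checking with Three Tracks

Let $L$ be non-regular. Write $x\sim y$ if $zx\in L\Leftrightarrow zy\in L$ for all $z\in\Sigma^*$. This equivalence is preserved by prepending a letter. It has infinitely many classes, by the Myhill–Nerode theorem applied to the reversal of $L$.

We keep a target on track 3 and measure the distances of the other two tracks from it. Let $B=(\Sigma^*)^3$, let $M_i$ be the set of one-letter moves on track $i$, and put
$$Z_i=\{u\mid u_i\sim u_3\},\qquad d_i(u)=\min\{|x| \mid xu_i\sim u_3\},$$
where $\min\emptyset=\infty$. Conditions (R1) and (R2) follow directly from the definition of $d_i$.

For (R3), take a word of length at least $N$ that is shortest in its class. It exists because there are infinitely many classes. Its suffix $y$ of length $N$ is also shortest in its class, since $\sim$ is preserved by prepending. Then $u=(\epsilon,\epsilon,y)$ has $d_1(u)=d_2(u)=N$.

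The complement of $Z_i$ is the predicate $D_i$ of level 1 with the rules
$$D_i(u)\leftarrow e_i(u),\neg e_3(u),\qquad D_i(u)\leftarrow\neg e_i(u),e_3(u),\qquad D_i(u)\leftarrow D_i(mu).$$
Here $m$ ranges over the moves that put the same single letter on tracks $i$ and 3. The set $B$ is defined by a rule with an empty body. So the ruler has level 2, and Proposition 1 gives:

**Theorem 1.** For every non-regular language $L$, the problem $\mathrm{MC}_3(L)$ is undecidable, already for the fixed CTL formula $\Phi_2$. Thus, for $k\ge3$, $\mathrm{MC}_k(L)$ is decidable if and only if $L$ is regular.

The valuations of $e_1,e_2,e_3$ are inverse morphic images of $L$. Therefore:

**Corollary 1.** Let $\mathcal C$ be a class of finitely described languages that is effectively closed under inverse morphisms. Suppose that CTL model-checking of PDSs is decidable with standard propositions and stack valuations from $\mathcal C$. Then every language in $\mathcal C$ is regular.

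## 6 BCARET Model-Checking with Two Tracks

The *residual* of $L$ by a word $x$ is $x^{-1}L=\{y\mid xy\in L\}$.

**Definition 5.** A *cyclic witness* for $L$ is a pair of words $(w,v)$ such that the residuals $(wv^n)^{-1}L$, $n\ge0$, are pairwise distinct.

Fix a cyclic witness and let $k=2$. We use the commuting moves $m_1=(v,\epsilon)$ and $m_2=(\epsilon,v)$. No track is now free to hold a target, so the targets must be found in $L$ itself.

### 6.1 From boxes to rulers

Let $Z_1,Z_2\subseteq(\Sigma^*)^2$. A tuple $u$ is an *$N$-box* if, for all $0\le x,y\le N$,
$$m_1^xm_2^yu\in Z_1\iff x=N,\qquad m_1^xm_2^yu\in Z_2\iff y=N.$$

**Lemma 4.** Let $Z_1,Z_2$ be predicates of level less than $l$ that have an $N$-box for every $N\ge1$. Then there is a ruler of level $l$.

*Proof.* Let $M_i=\{m_i\}$. Let $B$ be the least set that contains $u$ whenever the following holds for both $i=1$ and $i=2$:
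$$u\in Z_i,\quad\text{or}\quad m_iu\in B\ \text{ and }\ (m_iu\in Z_j\Leftrightarrow u\in Z_j).\tag{1}$$
Expanding the cases gives rules of level $l$ for $B$. Every $u\in B$ satisfies (1).

For $u\in B$, put $d_i(u)=\min\{n\mid m_i^nu\in Z_i\}$. This is finite, by induction on the derivation of $B(u)$. Condition (R1) is clear.

For (R2), let $u\in B\setminus Z_i$. Then $m_iu\in B$ and $d_i(m_iu)=d_i(u)-1$. We prove $d_j(m_iu)=d_j(u)$ by induction on $d_j(u)$. If $u\in Z_j$, then $m_iu\in Z_j$ by (1). Otherwise, (1) gives $m_iu\notin Z_j$ and $m_ju\in B\setminus Z_i$. The induction hypothesis for $m_ju$ then yields
$$d_j(m_iu)=1+d_j(m_im_ju)=1+d_j(m_ju)=d_j(u).$$

For (R3), let $u$ be an $N$-box. By downward induction on $x+y$, all tuples $m_1^xm_2^yu$ with $x,y\le N$ belong to $B$. Moreover, $d_1(u)=d_2(u)=N$. ∎

### 6.2 A dichotomy for sets of infinite words

We order infinite binary words lexicographically. Let $T$ be the shift, which deletes the first letter. For a word $\zeta=\zeta(0)\zeta(1)\cdots$, write $\zeta_n=T^n\zeta$ for its $n$-th suffix.

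The next lemma provides two kinds of targets. The first is an occurrence of a fixed factor. This fails for words such as the Thue–Morse word, in which every factor recurs with bounded gaps. The second kind is a smallest suffix in a window. It relies on the nesting of "next smaller suffix" intervals, which is familiar from the theory of Lyndon words [9].

**Lemma 5.** Let $\mathcal F$ be an infinite set of infinite binary words with $T\mathcal F\subseteq\mathcal F$. Then at least one of the following holds.

- **(a)** There is a finite word $f$ such that, for every $N\ge1$, some word of $\mathcal F$ has its first occurrence of $f$ at position $N$.
- **(b)** For every $N\ge1$, there are $\zeta\in\mathcal F$ and integers $z,q$ with $2N<z<q$ such that:
  - the suffixes $\zeta_0,\dots,\zeta_q$ are pairwise distinct;
  - $\zeta_q$ is the least of them, and $\zeta_N$ is the second least;
  - $\zeta_z$ is the least of $\zeta_{N+1},\dots,\zeta_{q-1}$.

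*Proof.* Let $\mathcal X$ be the set of infinite words each of whose prefixes is a prefix of infinitely many words of $\mathcal F$. This set is closed, and it is non-empty by König's lemma. Also $T\mathcal X\subseteq\mathcal X$, because $T$ is at most two-to-one and preserves $\mathcal F$.

**Case 1: $T^r\xi=\xi$ for some $\xi\in\mathcal X$ and $r\ge1$.** Given $n$, take $\zeta\in\mathcal F\setminus\{\xi\}$ that agrees with $\xi$ on its first $n+r$ letters. The word $\zeta$ does not have period $r$, since otherwise it would equal $\xi$. Let $t$ be least with $\zeta(t)\ne\zeta(t+r)$. Then $t\ge n$, and the factor $\zeta(t)\cdots\zeta(t+r)$ first occurs at position $t$.

There are finitely many words of length $r+1$, so one of them has arbitrarily late first occurrences in words of $\mathcal F$. Shifting these words gives (a).

**Case 2: $\mathcal X$ contains no periodic word.** Then the suffixes of each word of $\mathcal X$ are pairwise distinct. By compactness and Zorn's lemma, $\mathcal X$ has a minimal non-empty closed subset $\mathcal Y$ with $T\mathcal Y\subseteq\mathcal Y$. Let $\mu$ be the least word of $\mathcal Y$. Then $\mu<\mu_n$ for all $n\ge1$.

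The limit points of the sequence $(\mu_n)$ form a non-empty closed invariant subset of $\mathcal Y$. By minimality they include $\mu$. Hence every prefix of $\mu$ occurs infinitely often in $\mu$.

Fix $N\ge1$ and make the following choices.

1. Choose $r>N$ such that $\mu_r$ is smaller than each of $\mu_1,\dots,\mu_N$. Any occurrence of a long enough prefix of $\mu$ beyond position $N$ will do.
2. Choose $K$ such that $\mu_0,\dots,\mu_r$ pairwise differ within their first $K$ letters.
3. Choose $p\ge N$ such that $\mu_p$ agrees with $\mu$ on its first $K+r$ letters.

The suffixes $\mu_p,\dots,\mu_{p+r}$ are then ordered in the same way as $\mu_0,\dots,\mu_r$.

We claim that $\mu_n>\mu_p$ for $p-N\le n<p$. Otherwise $\mu\le\mu_n\le\mu_p$, so $\mu_n$ also agrees with $\mu$ on its first $K+r$ letters. Shifting by $p-n$, we see that $\mu_p$ agrees with $\mu_{p-n}$ on its first $K$ letters. But it also agrees with $\mu_0$ on them, which contradicts the choice of $K$.

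Since $\mu<\mu_p$ and all prefixes of $\mu$ recur, there is a least $q'>p$ with $\mu_{q'}<\mu_p$. It satisfies $q'>p+r$. Let $\mu_{z'}$ be the least of $\mu_{p+1},\dots,\mu_{q'-1}$. As $\mu_{p+r}$ is smaller than each of $\mu_{p+1},\dots,\mu_{p+N}$, we have $z'>p+N$.

Thus the word $\mu_{p-N}$ satisfies the three conditions of (b), with $z=z'-p+N$ and $q=q'-p+N$. The strict order of its first $q+1$ suffixes is determined by a finite prefix. Since $\mu_{p-N}\in\mathcal X$, some $\zeta\in\mathcal F$ has that prefix. ∎

### 6.3 From cyclic witnesses to boxes

For $x\in\Sigma^*$, let $seq(x)$ be the infinite binary word whose $n$-th letter is 1 exactly when $wv^nx\in L$. Let $\mathcal F=\{seq(x)\mid x\in\Sigma^*\}$.

Since $seq(vx)=T\,seq(x)$, we have $T\mathcal F\subseteq\mathcal F$. The residual $(wv^n)^{-1}L$ is determined by the $n$-th letters of the words of $\mathcal F$. There are infinitely many such residuals, so $\mathcal F$ is infinite, and Lemma 5 applies.

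The predicates below depend only on $\xi=seq(u_1)$ and $\eta=seq(u_2)$, so we write $(\xi,\eta)$ for their argument. The moves $m_1$ and $m_2$ shift $\xi$ and $\eta$, respectively. Any fixed letter of $\xi$ or $\eta$ can be read by a literal on $e_1$ or $e_2$. Every pair in $\mathcal F^2$ comes from some tuple $u$.

**In case (a)**, let $Z_1$ say that $\xi$ begins with $f$, and let $Z_2$ say the same of $\eta$. These predicates have level 1. If $f$ first occurs in $\zeta$ at position $N$, then $(\zeta,\zeta)$ is an $N$-box.

**In case (b)**, we first define the predicate $\xi<\eta$ at level 1. It holds if $\xi(0)=0$ and $\eta(0)=1$, or if $\xi(0)=\eta(0)$ and $T\xi<T\eta$. The predicate $\eta<\xi$ is symmetric. We then define $W$ and $H$ at level 2, and $V$ at level 3.

- **(δ1)** $W(\xi,\eta)\leftarrow\neg(\xi<\eta),\ \neg(\eta<\xi)$.
- **(δ2)** $W(\xi,\eta)\leftarrow\xi<\eta,\ W(\xi,T\eta)$.
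- **(δ3)** $H(\xi,\eta)\leftarrow\eta<\xi,\ W(\xi,T\eta)$.
- **(δ4)** $H(\xi,\eta)\leftarrow\eta<\xi,\ H(T\xi,\eta)$.
- **(δ5)** $V(\xi,\eta)\leftarrow H(\xi,\eta),\ \neg H(T\xi,\eta)$.
- **(δ6)** $V(\xi,\eta)\leftarrow\neg H(\xi,\eta),\ V(\xi,T\eta)$.

Intuitively, place the pair $(\zeta_x,\zeta_y)$ at the point $(x,y)$ of a grid. Then $H$ draws a horizontal segment in row $N$ that ends in column $z$, and $V$ draws a vertical line down from that end. These are the top and the right side of a box.

**Lemma 6.** Let $N,\zeta,z,q$ be as in Lemma 5(b). Then $(\zeta_{z-N},\zeta_0)$ is an $N$-box for $Z_1=V$ and $Z_2=H$.

*Proof.* The predicate $W(\xi,\eta)$ says that some suffix of $\eta$ equals $\xi$ and that all earlier suffixes are greater than $\xi$. Since $\zeta_0,\dots,\zeta_q$ are distinct, for $y<x'\le q$ we get
$$W(\zeta_{x'},\zeta_{y+1})\iff\zeta_n>\zeta_{x'}\ \text{ for all } y<n<x'.\tag{2}$$

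We claim that, for $N<x\le q$ and $0\le y\le N$,
$$H(\zeta_x,\zeta_y)\iff y=N\ \text{ and }\ x\le z.\tag{3}$$
By (δ3) and (δ4), the left side holds exactly when some $x'\ge x$ satisfies two conditions: the suffixes $\zeta_x,\dots,\zeta_{x'}$ are all greater than $\zeta_y$, and $W(\zeta_{x'},\zeta_{y+1})$ holds. Since $\zeta_q<\zeta_y$, the first condition forces $x'<q$.

- If $y<N$, then the right side of (2) fails at $n=N$.
- If $y=N$ and $x>z$, then it fails at $n=z$.
- If $y=N$ and $x\le z$, then $x'=z$ satisfies both conditions.

This proves (3).

Now let $z-N\le x\le z$ and $0\le y\le N$. Then $N<x$ and $x+1\le q$. By (3), $H(\zeta_x,\zeta_y)$ holds exactly when $y=N$. So (δ6) reduces $V(\zeta_x,\zeta_y)$ to $V(\zeta_x,\zeta_N)$. By (δ5) and (3), the latter holds exactly when $x=z$. ∎

In both cases, Lemma 4 gives a ruler of level 4. From Proposition 1 we get:

**Theorem 2.** If $L$ has a cyclic witness, then $\mathrm{MC}_2(L)$ is undecidable, already for the fixed CTL formula $\Phi_4$.

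**Corollary 2.** Let $L$ be commutative, deterministic context-free, or the reversal of a deterministic context-free language. Then $\mathrm{MC}_2(L)$ is decidable if and only if $L$ is regular.

*Proof.* We show that $L$ has a cyclic witness if it is not regular.

Let $L$ be commutative, and suppose that no pair $(\epsilon,\sigma)$ with $\sigma\in\Sigma$ is a witness. For each letter $\sigma$, there are then $t\ge0$ and $r\ge1$ such that $\sigma^t$ and $\sigma^{t+r}$ have the same residual. By commutativity, a word with at least $t+r$ occurrences of $\sigma$ has the same residual as a shorter word. So there are finitely many residuals, and $L$ is regular.

For the other cases we use a theorem of Jančar and Šíma [10, Theorem 1]. For every non-regular deterministic context-free language $K$, it gives non-empty words $x_0,\dots,x_4$ and a language $K'$, equal to $K$ or to its complement, such that for all $m\ge0$ and $n>0$,
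$$\big(x_0x_1^mx_2x_3^{n-1}x_4\notin K'\ \text{ and }\ x_0x_1^mx_2x_3^nx_4\in K'\big)\iff m=n.\tag{4}$$
If $L=K$, then $(x_0,x_1)$ is a cyclic witness.

If $L$ is the reversal of $K$, let $w$ and $v$ be the reversals of $x_4$ and $x_3$. Suppose that $wv^t$ and $wv^{t+r}$ have the same residual, with $r\ge1$. Then so do $wv^{t+1}$ and $wv^{t+r+1}$. For $m=t+1$, the left side of (4) therefore holds both for $n=t+1$ and for $n=t+r+1$. This is a contradiction. ∎

## 7 BCARET Model-Checking with One Track

Let $\mathfrak T_L$ be the tree with nodes $\Sigma^*$, a $\sigma$-edge from $x$ to $\sigma x$ for each letter $\sigma$, and the unary predicate $L$. We use the unfolding theorem of Courcelle and Walukiewicz [6]: if a labelled graph has a decidable MSO theory, then so does its unfolding from an MSO-definable vertex, by an effective reduction.

Given a track $h$, consider the graph on $\Sigma^*$ with the predicate $L$ and with a $\gamma$-edge from $x$ to $h(\gamma)x$ for each $\gamma\in\Gamma$. This graph is definable in $\mathfrak T_L$. Its unfolding from $\epsilon$ is the tree $\Gamma^*$ of all stacks, with the predicate $h^{-1}(L)$.

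In this tree, a set of configurations is a $P$-indexed tuple of sets of nodes. One step of the PDS is first-order definable. Hence reachability and the existence of infinite paths are MSO-definable. So is the return-point relation: after a call with resulting stack $\gamma_1\gamma_2\omega$, it asks to reach the stack $\gamma_2\omega$ through stacks that have $\gamma_2\omega$ as a proper suffix. Every BCARET formula therefore translates effectively into MSO.

It follows that $\mathrm{MC}_1(L)$ is decidable whenever the MSO theory of $\mathfrak T_L$ is. Regular valuations are already definable in the unlabelled tree $\Gamma^*$. So the same translation, together with Rabin's theorem [15], decides $\mathrm{MC}_k(L)$ for regular $L$ and every $k$.

**Theorem 3.**

1. If the reversal of $L$ is deterministic context-free, then $\mathrm{MC}_1(L)$ is decidable.
2. For $S\subseteq\mathbb N$, $\mathrm{MC}_1(L_S)$ is decidable if and only if the MSO theory of $(\mathbb N,<,S)$ is decidable.

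*Proof.* 1. Take a deterministic pushdown automaton for the reversal of $L$ that reads every input completely. Form a graph on its configurations in which a $\sigma$-edge consists of $\epsilon$-steps followed by a $\sigma$-step. Mark the configurations from which $\epsilon$-steps reach an accepting state. This graph is MSO-definable in a pushdown graph, so its MSO theory is decidable [13]. Its unfolding from the initial configuration is $\mathfrak T_L$.

2. The tree $\mathfrak T_{L_S}$ is $\mathbb N$ with the successor relation and the predicate $S$. This gives one direction.

For the other, McNaughton's theorem [11] turns an MSO sentence into a deterministic Muller automaton, with transition function $\delta$ and initial state $q_0$. It suffices to decide which states $f$ occur infinitely often in its run on the characteristic word of $S$. Define predicates $R_{q,f}$ of level 1 by a rule with an empty body for $R_{f,f}$ and the rules
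$$R_{q,f}(u)\leftarrow e_1(u),\,R_{\delta(q,1),f}(\sigma u),\qquad R_{q,f}(u)\leftarrow\neg e_1(u),\,R_{\delta(q,0),f}(\sigma u).$$
Define predicates $R'_{q,f}$ of level 2 by the same two recursive rules and by $R'_{q,f}(u)\leftarrow\neg R_{q,f}(u)$. Then $f$ occurs finitely often if and only if $R'_{q_0,f}(\epsilon)$ holds. By Lemmas 1 and 2, this is an instance of $\mathrm{MC}_1(L_S)$. ∎

Unary languages are commutative. Combining Corollary 2, Theorem 3 and Remark 1, we get:

**Corollary 3.** Let $S\subseteq\mathbb N$, and consider BCARET model-checking of PDSs with standard propositions.

1. With the additional proposition "the call depth is in $S$", the problem is decidable if and only if the MSO theory of $(\mathbb N,<,S)$ is decidable.
2. If "the number of data symbols is in $S$" is added as well, the problem is decidable if and only if $S$ is ultimately periodic.

For example, the first problem is decidable and the second is undecidable when $S$ is the set of squares or of factorials [7], or the Thue–Morse set [5].

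## 8 Conclusion

We have shown that the restriction to regular valuations in BCARET model-checking cannot be relaxed within any class that is effectively closed under inverse morphisms. Three tracks make the problem undecidable for every non-regular language, with a fixed CTL formula. Two tracks suffice for every language with a cyclic witness, and they can be taken to be the return addresses and the pushed data. One track can remain decidable. The threshold is therefore exactly two for non-regular languages whose reversal is deterministic context-free, and for non-regular unary languages with a decidable MSO theory.

Some non-regular languages have no cyclic witness, such as the square-free words over three letters. We do not know whether two tracks suffice for all of these.
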